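# The Ensemble Effect: Uniformity, a Critical Gain for Symmetric Tasks, and Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Printz and Servan-Schreiber proved that, under a condition on large deviation rates, some increase in gain improves signal detection by a sufficiently large parallel network. We strengthen their Ensemble Performance Theorem with three results.

The first shows that one network size and one gain serve every threshold in a compact part of their admissible set, and that this can fail for the whole set.

The second concerns unbiased logistic units and mirror-symmetric inputs whose likelihood ratio meets a shape condition. For these there is a single critical gain. On any compact range of gains below it, every increase improves the optimal performance of all sufficiently large networks. On any compact range above it, every increase does harm. The critical gain is zero for additive Gaussian noise and positive for additive Laplace, logistic and Student noise, at every signal strength.

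The third shows that with Gaussian inputs and logistic units of non-zero bias, the effect can be arbitrarily close to the largest possible, for any two gains and any number of units from two upward. This result allows very unequal payoffs.

**Keywords:** signal detection, gain, ensemble effect, anti-ensemble effect, large deviations

## 1 Introduction

Catecholamines change how sharply a neuron responds to its input. Printz and Servan-Schreiber [11] represented this change as an increase in the gain of an activation function. They showed that gain has no influence on the optimal detection performance of one unit, but can improve that of many units whose outputs are averaged. They named this the *ensemble effect*.

Their Ensemble Performance Theorem compares a given gain with infinite gain. For each threshold in a set Θ, it supplies some higher gain and some network size at which performance improves. It does not say whether a small increase helps, or where further increases begin to hurt. Its authors asked whether the gain and size can be chosen independently of the threshold [11, §4.2.4]. They also asked whether the effect is ever substantial in a plausible setting, their own example having noise that depends on the state of the world [11, §8.2].

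We address these questions with three theorems.

The *Uniform Ensemble Theorem* settles the question about thresholds. The answer is yes on compact subsets of Θ, and no in general. For logistic units and regular input densities, the theorem also gives a condition under which one network size serves for arbitrarily small increases in gain.

The *Critical Gain Theorem* is our main result. It applies to unbiased logistic units on a class of symmetric tasks that includes many standard laws of additive noise. For these tasks it determines, at every gain but one, whether an increase helps or hurts a large network.

The *Maximal Effect Theorem* shows that, with Gaussian noise and suitably chosen tasks, a gain increase can take a network from nearly useless to nearly perfect.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states and explains the theorems, and Sections 5 to 7 prove them. Section 8 discusses their limits, and Section 9 concludes.

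## 2 Motivation and Earlier Work

Stimulants improve human detection performance up to a point and then degrade it. The account in [11] and its companion [12] attributes the improvement mainly to the *chain effect*, the suppression of noise added after a unit's output. In [11, §8.2] it is suggested that the reversal may reflect competition between the chain effect and an *anti-ensemble effect*, in which gain harms a parallel network. We will find the rise and the fall together in a parallel network with no output noise. Brown et al. [5] later studied optimal gain in dynamic models of decision, which is a different setting.

The closest mathematical work concerns tests based on sums. Chernoff [6] found the exponential rate of their least error, and part (b) of our first theorem is his result in the present notation. Bahadur and Ranga Rao [1] and Fan, Grama and Liu [7] give finer tail estimates. Boroumand and Guillén i Fàbregas [2] compute error exponents for mismatched scores. These results evaluate a given score, and do not determine how performance varies along an activation family. Mu, Pomatto, Strack and Tamuz [10] compare repeated experiments uniformly over payoffs, but their observer sees every sample. For such an observer an invertible activation function makes no difference.

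For weak signals, it is classical that a saturating nonlinearity can help in non-Gaussian noise [9]. We use that calculation in Section 7. We know of no earlier proof that the error rate has a single turning point in the gain, at arbitrary signal strength.

Three other ideas are borrowed. The local limit theorem of Section 5 is Shepp's [13], with the proof in [4, Chapter 10] adapted to varying summands. Counting sign changes against orthogonality relations is the method of Chebyshev systems [8]. Proving uniqueness by showing that all stationary points are minima is familiar in nonlinear approximation [3].

## 3 Network Model and Signal Detection

### 3.1 The Network and Its Task

An *activation family* consists of strictly increasing functions $f_G:\mathbb R\to(0,1)$, indexed by the gain $G>0$. As $G\to\infty$ they converge almost everywhere to the step $u_0=\mathbf 1_{[0,\infty)}$, upward for $x\ge0$ and downward for $x<0$. We put $f_\infty=u_0$. With $\Lambda(u)=1/(1+e^{-u})$, the *logistic family with bias $B$* is $f_G(x)=\Lambda(Gx+B)$.

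A network has $N$ units with independent inputs. These are distributed as $X_S$, with density $\rho_S$, when the signal is present, and as $X_A$, with density $\rho_A$, when it is absent. Write $Y_{GS}=f_G(X_S)$, and let $Z_{GS}$ be the average of $N$ independent copies. Define $Y_{GA}$ and $Z_{GA}$ likewise. At finite gain these variables have no atoms.

At threshold $\theta$, the probabilities of a false alarm and of a miss are
$$F_G(\theta)=\Pr(Z_{GA}\ge\theta),\qquad M_G(\theta)=\Pr(Z_{GS}\le\theta).$$
The priors and payoffs determine weights $\alpha,\beta$, which we take to be positive. The performance $E_G(\theta)$ is a constant minus the *loss*
$$L_G(\theta)=\alpha M_G(\theta)+\beta F_G(\theta).$$
We write $E_G^\star$ and $L_G^\star$ for the values at an optimal threshold. A receiver that ignores its input can achieve loss $\min(\alpha,\beta)$, so $0\le L^\star_G\le\min(\alpha,\beta)$.

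We call a density $\rho$ *regular* if it is continuous and positive, and $x\rho(x)\to0$ as $|x|\to\infty$.

### 3.2 Rate Numbers

By Cramér's theorem, the rate numbers of [11] are
$$\gamma_{GA}(\theta)=\inf_{s\ge0}\mathbb E\,e^{s(Y_{GA}-\theta)},\qquad \gamma_{GS}(\theta)=\inf_{s\ge0}\mathbb E\,e^{s(\theta-Y_{GS})}.$$
Define
$$\Gamma_G(\theta,\eta)=\max\{\gamma_{GA}(\theta+\eta),\gamma_{GS}(\theta-\eta)\},\qquad \Gamma_G^\star=\inf_\theta\Gamma_G(\theta,0).$$
The three alternative hypotheses of the Ensemble Performance Theorem together describe the set
$$\Theta=\{\theta:\Gamma_\infty(\theta,0)<\Gamma_G(\theta,0)\}\subset(0,1).$$
That theorem says that for each $\theta\in\Theta$ there is a $G'>G$ with $E_{G'}(\theta)>E_G(\theta)$ for all large $N$.

## 4 What the Theorems Say

### 4.1 The Uniform Ensemble Theorem

> **Theorem 1 (Uniform Ensemble).** *Fix a task and an activation family.*
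>
> *(a) Fix $G$ and a compact $C\subset\Theta$. There are $G_0$ and $N_0$ such that $E_{G'}(\theta)>E_G(\theta)$ for all $\theta\in C$, $G'\ge G_0$ and $N\ge N_0$. For some tasks and families, no pair $G'>G$, $N\ge1$ serves all of $\Theta$.*
>
> *(b) As $N\to\infty$, $(L_G^\star)^{1/N}\to\Gamma_G^\star$. Hence if $\Gamma^\star_{G'}\ne\Gamma^\star_G$, the gain with the smaller value has the better optimal performance for all large $N$.*
>
> *(c) Let the family be logistic, with any bias, and let both densities be regular. Let $C$ be a compact set of pairs $(G,\theta)$ with $\mathbb EY_{GA}<\theta<\mathbb EY_{GS}$. Suppose both rate numbers have negative derivative in $G$ throughout $C$. Then for all large $N$, both error probabilities have negative derivative in $G$ throughout $C$. The same holds with "positive" in place of "negative."*

When $C$ is a single point, part (a) gives the original theorem. Part (b) dispenses with the hypothesis that the optimal threshold, which moves with $N$, lies in Θ.

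Part (c) needs more than a comparison of rates. As $G'$ approaches $G$ the two rates merge, so the size that such a comparison requires grows without bound. We instead differentiate the error probabilities at finite $N$.

### 4.2 The Critical Gain Theorem

A *mirror task* is one with regular densities such that $\rho_S(x)=\rho_A(-x)$ and
$$\ell(x)=\tfrac12\log\frac{\rho_S(x)}{\rho_A(x)}>0\quad\text{for }x>0.$$
We call the task *single-peaked* if, for all $s,g>0$, the set
$$\{x>0:\ell(x)>s\tanh gx\}$$
is an interval or is empty. This holds if each ratio $\ell(x)/\tanh gx$ is monotone, or rises and then falls.

> **Theorem 2 (Critical Gain).** *Let $f_G(x)=\Lambda(Gx)$.*
>
> *(a) For every single-peaked mirror task there is a $G_c\in[0,\infty)$, depending only on the densities, such that $d\Gamma_G^\star/dG$ is negative for $G<G_c$ and positive for $G>G_c$.*
>
> *(b) For such a task, let $I$ be a compact interval of gains not containing $G_c$. There is an $N_0$ such that, for every $N\ge N_0$, the optimal performance $E_G^\star$ is strictly increasing on $I$ if $I$ lies below $G_c$, and strictly decreasing on $I$ if $I$ lies above $G_c$.*
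>
> *(c) Let $X_S=\delta+W$ and $X_A=-\delta+W$ with $\delta>0$. If $W$ has, up to scale, one of the densities below, then the task is a single-peaked mirror task, and $G_c$ is as shown.*

| Density of $W$, up to a constant | Includes | Critical gain |
|---|---|---|
| $\exp(-\lvert w\rvert^p)$, $p\ge2$ | Gaussian | $G_c=0$ |
| $\exp(-\lvert w\rvert^p)$, $0<p\le1$ | Laplace | $G_c>0$ |
| $(\cosh w)^{-\nu}$, $\nu>0$ | logistic | $G_c>0$ |
| $(1+w^2)^{-\nu}$, $\nu>1/2$ | Student, Cauchy | $G_c>0$ |

Here is the intuition. An ideal receiver would add the values of $\ell$ at its inputs, whereas the network in effect adds the values of $\tanh(Gx/2)$. The number $\Gamma_G^\star$ measures how badly the best multiple of this function fits $\ell$. Such a fitting problem is not convex in $G$. But at a stationary gain, the fitted curve must pass below $\ell$ on a middle interval and nowhere else, unless the fit is exact. We will show that this pattern forces a strict minimum. Since every stationary point is a strict minimum, there can be only one.

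### 4.3 The Maximal Effect Theorem

> **Theorem 3 (Maximal Effect).** *Consider logistic families, and tasks whose two inputs are Gaussian with a common variance. Let $0<\epsilon<1$.*
>
> *(a) Given any bias $B$, any $N\ge2$ with $(N,B)\ne(2,0)$, and any distinct gains $G,G'$, there is such a task with*
> $$L_G^\star>(1-\epsilon)\min(\alpha,\beta),\qquad L_{G'}^\star<\epsilon\min(\alpha,\beta).$$
>
> *(b) The same inequalities can be achieved with $\alpha=\beta$, for some $B$, some $N$ and some $G<G'$.*

Part (a) covers the setting of the inconclusive experiments in [11], which used Gaussian inputs, bias $-1$, and 2 to 16 units. Taking $G'<G$ shows that the anti-ensemble effect can be just as large.

For an example with ordinary error rates, keep the bias $-1$ and give the noise the Laplace density $e^{-|w|}/2$. Take a large network and a weak signal, such that at gain 1 a false alarm rate of 1% comes with 20% misses. At high gain, the same false alarm rate comes with about 3% misses. These are limiting values, derived in Section 7. The human data quoted in [11] show a fall from 15–20% to 6–12%.

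## 5 Uniform Ensemble Theorem: Proof

We first record the usual large deviation bounds in an explicit form, which suffices for parts (a) and (b). For part (c) we add a local limit theorem and two formulas for derivatives. To *tilt* a law by $s$ means to multiply it by $e^{sy}$ and normalize.

**Lemma 1.** *Let $Y$ take values in $[0,1]$, with essential supremum $b$. Let $Z$ be the average of $N$ independent copies, and put $\gamma(\theta)=\inf_{s\ge0}\mathbb Ee^{s(Y-\theta)}$. Then*
$$\tfrac34\,\gamma(\theta+2/\sqrt N)^N\le\Pr(Z\ge\theta)\le\gamma(\theta)^N.$$
*The function $\gamma$ is non-increasing and log-concave. It is continuous except at $b$, and also at $b$ if $Y$ has no atom there.*

**Proof:** The upper bound is Markov's inequality. Put $\eta=1/\sqrt N$. Under any tilt of the summands, $Z$ has variance at most $1/(4N)$, so it lies within $\eta$ of its mean with probability at least $3/4$. This proves the lower bound if $\theta+\eta\le\mathbb EY$. If $\theta+\eta\ge b$, the lower bound is zero. Otherwise some $s>0$ gives tilted mean $\theta+\eta$, and
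$$\Pr(\theta\le Z\le\theta+2\eta)\ge\tfrac34\big(\mathbb Ee^{s(Y-\theta-2\eta)}\big)^N\ge\tfrac34\gamma(\theta+2\eta)^N.$$

Finally, $\log\gamma$ is an infimum of non-increasing affine functions. It is finite for $\theta<b$, and hence continuous there. The function $\gamma$ is upper semicontinuous, vanishes above $b$, and equals $\Pr(Y=b)$ at $b$. ∎

Applying the lemma to $Y_{GA}$ and $1-Y_{GS}$ gives
$$\tfrac34\min(\alpha,\beta)\,\Gamma_G(\theta,2/\sqrt N)^N\le L_G(\theta)\le(\alpha+\beta)\,\Gamma_G(\theta,0)^N.\tag{1}$$

**Lemma 2.** *Let $T_n\in[0,1]$ converge in law to a variable with a density and variance $\sigma^2$. Let $R_n$ be the sum of $m_n\to\infty$ independent copies of $T_n-\mathbb ET_n$. If continuous functions $h_n$ supported in $[-1,1]$ converge uniformly to $h$, then*
$$\sigma\sqrt{2\pi m_n}\;\mathbb Eh_n(R_n)\to\int h.$$

**Proof:** Let $\zeta_n$ be the characteristic function of $T_n-\mathbb ET_n$. Taylor's theorem gives $\zeta_n(\xi/\sqrt{m_n})^{m_n}\to e^{-\sigma^2\xi^2/2}$. It also gives $|\zeta_n(\xi)|\le e^{-\sigma^2\xi^2/4}$ on a fixed neighborhood of zero, for large $n$. On compact sets away from zero, $|\zeta_n|$ converges uniformly to a continuous function smaller than 1. Hence for every continuous $q$ of compact support,
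$$\sigma\sqrt{2\pi m_n}\int q\,\zeta_n^{m_n}\to2\pi q(0).$$

Let $\mu_n$ be $\sigma\sqrt{2\pi m_n}$ times the law of $R_n$, and let $K(y)=2(1-\cos y)/y^2$. Taking $q(\xi)=(1-|\xi-a|)^+$ gives, for every real $a$,
$$\int e^{iay}K(y)\,d\mu_n(y)\to2\pi(1-|a|)^+=\int e^{iay}K(y)\,dy.$$
By Lévy's continuity theorem, $K\,d\mu_n\to K\,dy$ weakly. Since $K$ is bounded below by a positive constant on $[-1,1]$, the masses $\mu_n[-1,1]$ are bounded and $\int h\,d\mu_n\to\int h$. The result follows. ∎

**Lemma 3.** *Let the family be logistic and let $\rho_A$ be regular. For $0<y<1$ put $\omega_G(y)=x\rho_A(x)/G$, where $x=f_G^{-1}(y)$, and put $\omega_G(y)=0$ otherwise. Then*
$$\partial_GF_G(\theta)=N\,\mathbb E\,\omega_G(N\theta-U),\tag{2}$$
*where $U$ is the sum of $N-1$ independent copies of $Y_{GA}$. If $\mathbb EY_{GA}<\theta<1$, and $s>0$ is the tilt giving $Y_{GA}$ the mean $\theta$, then*
$$\partial_G\gamma_{GA}(\theta)=se^{-s\theta}\int\omega_G(y)e^{sy}\,dy.\tag{3}$$
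*Both $s$ and this derivative are continuous in $(G,\theta)$.*

**Proof:** By regularity, $\omega_G(y)$ is jointly continuous, and it is bounded when $G$ stays in a compact set. Since $f_G^{-1}(y)=(\Lambda^{-1}(y)-B)/G$, we have $\partial_G\Pr(Y_{GA}\ge y)=\omega_G(y)$ for all $y$.

Give unit $i$ its own gain $G_i$, and condition on the other inputs. The partial derivative of the false alarm probability in $G_i$ is
$$\mathbb E\,\omega_{G_i}\Big(N\theta-\sum_{j\ne i}f_{G_j}(X_j)\Big).$$
This is continuous in all the gains, so the chain rule gives (2).

The function $\mathbb Ee^{s(Y_{GA}-\theta)}$ is smooth in $(s,G,\theta)$, with positive second derivative in $s$. Its minimizer is the stated tilt, which is smooth by the implicit function theorem. We may therefore differentiate the minimum with $s$ held fixed, obtaining
$$se^{-s\theta}\int x\Lambda'(Gx+B)\,e^{sf_G(x)}\rho_A(x)\,dx.$$
The substitution $y=f_G(x)$ gives (3). ∎

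**Proof of Theorem 1:** (a) Let $\theta_0\in C$. By the continuity in Lemma 1, there are $\eta>0$ and $r<1$ with
$$\Gamma_\infty(\theta_0,-\eta)<r\,\Gamma_G(\theta_0,2\eta).$$
For each $s$, the expectations defining the rate numbers converge as $G'\to\infty$, by dominated convergence. So the same inequality holds with $\infty$ replaced by any sufficiently large $G'$. If $|\theta-\theta_0|\le\eta$ and $2/\sqrt N\le\eta$, monotonicity of the rate numbers gives
$$\Gamma_{G'}(\theta,0)<r\,\Gamma_G(\theta,2/\sqrt N).$$
By (1), $L_{G'}(\theta)<L_G(\theta)$ once $(\alpha+\beta)r^N<\frac34\min(\alpha,\beta)$. Finitely many such neighborhoods cover $C$.

For the negative statement, let $X_A$ and $X_S$ be Gaussian with variance 1 and means 0 and 1, and let $\beta=3\alpha$. Use the activation family
$$f_G(x)=\tfrac12\Lambda(x)\quad(G\le1),\qquad f_G(x)=\tfrac12\big(u_0(x)+\Lambda(Gx)\big)\quad(G>1).$$
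Start from $G=1$, where every output is below $1/2$. For $1/2<\theta<\Pr(X_S\ge0)$ we have $\gamma_{1S}(\theta)=1$ and $\Gamma_\infty(\theta,0)<1$. So $\theta\in\Theta$, and $L_1(\theta)=\alpha$. For any $G'>1$ and any $N$, the variable $Z_{G'A}$ is atomless and symmetric about $1/2$. Thus $\beta F_{G'}(\theta)\to3\alpha/2$ as $\theta\downarrow1/2$, and the loss rises at some point of Θ.

(b) At finite gain the rate numbers are continuous, monotone and bounded, and hence uniformly continuous. So $\inf_\theta\Gamma_G(\theta,2/\sqrt N)\to\Gamma^\star_G$. Now take infima and $N$th roots in (1).

(c) We treat false alarms. Misses follow on replacing $x,B,\theta$ by $-x,-B,1-\theta$. If the claim fails, there are $N_n\to\infty$ and points $(G_n,\theta_n)\to(G,\theta)$ in $C$ at which (2) lacks the stated sign.

Let $s_n\to s$ be the tilts of Lemma 3. Tilt the summands of $U$ by $s_n$, and put $R_n=U-(N_n-1)\theta_n$. Then (2) is a positive multiple of the tilted expectation of $h_n(R_n)$, where
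$$h_n(z)=\omega_{G_n}(\theta_n-z)\,e^{s_n(\theta_n-z)}.$$
These functions are supported in $[-1,1]$ and converge uniformly. The tilted summands converge in law to a variable with a density. By Lemma 2, the expectation eventually has the sign of $\int\omega_G(y)e^{sy}dy$. By (3) this is the sign of $\partial_G\gamma_{GA}(\theta)$, a contradiction. ∎

## 6 Critical Gain Theorem: Proof

We first write $\Gamma_G^\star$ as the value of a fitting problem. Lemmas 4 to 6 show that this value has at most one stationary point and increases at high gain. Lemmas 7 and 8 treat the laws in the table. Theorem 1(c) then carries these facts over to finite networks.

Throughout, the task is a mirror task. Then $\gamma_{GS}(\theta)=\gamma_{GA}(1-\theta)$, so $\Gamma_G^\star=\gamma_{GA}(1/2)$. Put $g=G/2=e^t$, and define
$$\varphi(u)=\tanh u,\qquad\psi(u)=u\varphi'(u),\qquad\chi(u)=u\psi'(u).$$
Unless otherwise shown, these functions are evaluated at $u=gx$, and integrals run over $x>0$. Thus $\partial_t\varphi=\psi$ and $\partial_t\psi=\chi$. Since $f_G=(1+\varphi)/2$,
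$$\Gamma_G^\star=V(t)=\min_{s\ge0}J(s,t),\qquad J(s,t)=\mathbb Ee^{s\tanh gX_A}=\int\big(\rho_Ae^{s\varphi}+\rho_Se^{-s\varphi}\big).$$

The function $J$ is smooth, because every derivative of $\varphi$ in $t$ is bounded. Also $J_{ss}>0$, $J_s(0,t)=\int(\rho_A-\rho_S)\varphi<0$, and $J\to\infty$ as $s\to\infty$. So the minimizer $s=s(t)$ is positive, unique and smooth, and $0<V<1$.

At this minimizer, define a weight and a residual by
$$w=\rho_Ae^{s\varphi}+\rho_Se^{-s\varphi},\qquad r=\rho_Ae^{s\varphi}-\rho_Se^{-s\varphi}.$$
The residual has the sign of $s\varphi-\ell$. Differentiating $J$ gives
$$\int r\varphi=0,\qquad V'=s\int r\psi.\tag{4}$$

**Lemma 4.** *On $u>0$, the ratio $k=\varphi/\psi$ is strictly increasing, and $\chi/\psi$ is a convex function of $k$.*

**Proof:** Put $z=2u$ and $v=u\tanh u$. Then $k=(\sinh z)/z$ and $\chi/\psi=1-2v$. Both $k$ and $v$ are strictly increasing, and
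$$\frac{dk}{dv}=2\cdot\frac{z\cosh z-\sinh z}{z^3}\cdot\frac{z(\cosh z+1)}{\sinh z+z}.$$
The first fraction is a power series with non-negative coefficients, so it increases. The second is $zH'(z)/H(z)$ for $H(z)=\sinh z+z$. It increases because $H$ has non-negative coefficients, which makes $\log H(e^y)$ convex in $y$. Hence $v$ is a concave function of $k$. ∎

**Lemma 5.** *Let the task be single-peaked, and suppose $V'(t)=0$. Then either $r\equiv0$, or $\{r<0\}=(a,b)$ with $0<a<b<\infty$. In both cases $V''(t)>0$.*

**Proof:** By (4), $r$ is orthogonal to both $\varphi$ and $\psi$. The set $\{r<0\}$ is empty or an open interval. If it is empty, then $\int r\varphi=0$ forces $r\equiv0$. The same equation shows that it is not all of $(0,\infty)$.

Suppose it is $(0,c)$ or $(c,\infty)$ with $0<c<\infty$. By Lemma 4, the function $\varphi-k(gc)\psi$ vanishes only at $x=c$, and changes sign there. Its product with $r$ therefore has one sign and is not identically zero. This contradicts orthogonality, and proves the first assertion.

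Next we show that $\int r\chi\ge0$. We may assume $r\not\equiv0$. Let $c_0+c_1k$ be the affine function of $k$ that agrees with $\chi/\psi$ at $x=a$ and $x=b$. By convexity,
$$\chi-c_0\psi-c_1\varphi=\psi\cdot(\chi/\psi-c_0-c_1k)$$
is non-positive on $(a,b)$ and non-negative elsewhere. So is $r$. Hence
$$\int r\chi=\int r\,(\chi-c_0\psi-c_1\varphi)\ge0.$$

Finally, since $\int r\psi=0$,
$$J_{ss}=\int w\varphi^2,\qquad J_{st}=s\int w\varphi\psi,\qquad J_{tt}=s^2\int w\psi^2+s\int r\chi.$$
Therefore
$$V''=J_{tt}-\frac{J_{st}^2}{J_{ss}}=s^2\left(\int w\psi^2-\frac{(\int w\varphi\psi)^2}{\int w\varphi^2}\right)+s\int r\chi.$$
The bracket is positive by the Cauchy–Schwarz inequality, since $\varphi$ and $\psi$ are not proportional. ∎

**Lemma 6.** *For every mirror task, $V'(t)>0$ for all large $t$.*

**Proof:** Let $A^+=\int\rho_A$ and $S^+=\int\rho_S$, so that $0<A^+<S^+$. As $t\to\infty$, the convex functions $J(\cdot,t)$ converge pointwise to $A^+e^s+S^+e^{-s}$. Their minimizers therefore converge to $s_\infty=\frac12\log(S^+/A^+)>0$. The densities are bounded and continuous, and $\psi$ is integrable. By dominated convergence,
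$$g\int r\psi=\int_0^\infty r(u/g)\psi(u)\,du\to2\rho_A(0)\int_0^\infty\sinh(s_\infty\tanh u)\,\psi(u)\,du>0.$$
Now apply (4). ∎

To verify single-peakedness we use the Schwarzian derivative,
$$\mathcal S\ell=(\ell''/\ell')'-\tfrac12(\ell''/\ell')^2.$$

**Lemma 7.** *Let $\ell$ be smooth and odd. Suppose that, for some $0<b\le\infty$, we have $\ell'>0$ on $[0,b)$ and $\ell'\le0$ on $[b,\infty)$. If the positive part of $Q=-\mathcal S\ell$ is non-decreasing on $(0,b)$, then the task is single-peaked.*

**Proof:** Fix $s,g>0$. In what follows, any of the successive phases may be absent. Put $v=-\ell''/\ell'$ and $v_g=2g\tanh gx$. Both vanish at zero, and
$$v'+\tfrac12v^2=Q,\qquad v_g'+\tfrac12v_g^2=2g^2.$$
With $P(x)=\exp\int_0^x\frac12(v+v_g)$, subtraction gives
$$\big(P\cdot(v-v_g)\big)'=P\cdot(Q-2g^2).$$
On $(0,b)$ the right side is first non-positive and then positive. Hence the same is true of $v-v_g$.

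The logarithmic derivative of $\ell'(x)\cosh^2gx$ is $v_g-v$, so this function first rises and then falls on $(0,b)$. Beyond $b$ it is non-positive. It therefore exceeds $sg$ on an interval, which is exactly the set where $\ell(x)-s\tanh gx$ has positive derivative. This difference starts at zero and is successively non-increasing, increasing and non-increasing. So the set where it is positive is an interval or is empty. ∎

**Lemma 8.** *The tasks in Theorem 2(c) are single-peaked mirror tasks. In the first row of the table, $V$ has no stationary point. In the other rows, $V$ is not increasing on all of $\mathbb R$.*

**Proof:** Each noise density is regular, even, and strictly decreasing on $(0,\infty)$, so the tasks are mirror tasks. Single-peakedness is unaffected by rescaling $x$ or by multiplying $\ell$ by a positive constant.

*First two rows.* Here $2\ell(x)=(x+\delta)^p-|x-\delta|^p$. If $p\ge2$, then $\ell$ is convex and unbounded on $(0,\infty)$, so $\ell/\varphi$ increases to infinity. Thus $\{r<0\}$ is an unbounded interval, and Lemma 5 excludes a stationary point. If $p\le1$, then $\ell$ is convex on $(0,\delta)$ and non-increasing beyond $\delta$. So $\ell/\varphi$ rises and then falls.

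*Last two rows.* After rescaling, $\ell=\operatorname{artanh}(ah)$ with $0<a<1$. In the third row $h=\tanh x$ and $a=\tanh\delta$. In the fourth, $h=2x/(1+x^2)$ and $a=\delta/\sqrt{1+\delta^2}$. The chain rule for the Schwarzian gives
$$Q=-\mathcal Sh-2\ell'^2.$$

In the third row $\mathcal Sh=-2$, and $\ell'=a/(1+(1-a^2)\sinh^2x)$ is positive and decreasing. So $Q$ increases, and Lemma 7 applies with $b=\infty$.

In the fourth row $b=1$ and $\mathcal Sh=-6/(1-x^2)^2$. Hence
$$Q=\frac{2\,(3-D^2)}{(1-x^2)^2},\qquad D=(1-x^2)\ell'=\frac{2a}{1+4(1-a^2)x^2/(1-x^2)^2}.$$
Since $D$ is positive and decreasing on $(0,1)$, the positive part of $Q$ is non-decreasing. Lemma 7 applies again.

*Low gain.* Put $m(\lambda)=\mathbb Ee^{\lambda X_A}$ and $m_0=\inf_{\lambda\ge0}m(\lambda)$. Any sequence $g\to0$ has a subsequence along which $sg$ tends to some $\lambda\in[0,\infty]$. Along it, Fatou's lemma gives $\liminf V\ge m(\lambda)$, where $m(\infty)=\infty$. Thus $\liminf_{t\to-\infty}V(t)\ge m_0$. It remains, in the last three rows, to find one $t$ with $V(t)<m_0$.

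In the fourth row, and in the second with $p<1$, we have $m(\lambda)=\infty$ for all $\lambda>0$. Then $m_0=1$, and any $t$ will do.

In the remaining cases, the density lies between two constant multiples of $e^{-\lambda_1|w|}$ for some $\lambda_1>0$. Since $m'(0)=-\delta$ and $m\to\infty$ at $\lambda_1$, the minimum is attained at some $\lambda\in(0,\lambda_1)$. Use the bounds $|\tanh gx|\le g|x|$ and $|gx-\tanh gx|\le|gx|^3/3$. Dominated convergence gives, as $g\to0$,
$$\frac{J(\lambda/g,\log g)-m_0}{g^2}\to-\frac\lambda3\int x^3r_0,\qquad r_0=\rho_Ae^{\lambda x}-\rho_Se^{-\lambda x}.$$
Here $r_0$ has the sign of $\lambda x-\ell$. In these cases $\ell$ is concave and bounded on $(0,\infty)$, so $r_0$ is non-positive up to some $x_0$ and positive afterward. As $\int xr_0=m'(\lambda)=0$,
$$\int x^3r_0=\int x(x^2-x_0^2)\,r_0>0.$$
Hence $V<m_0$ for small $g$. ∎

**Proof of Theorem 2:** By Lemma 5, every stationary point of $V$ is a strict local minimum. Between two of them there would be a local maximum, so there is at most one. If there is one, let $G_c$ be its gain. If there is none, then $V'>0$ everywhere by Lemma 6, and we put $G_c=0$. This proves (a), and Lemma 8 now gives (c).

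For (b), note that at $\theta=1/2$ both rate numbers equal $\Gamma_G^\star$, and $\mathbb EY_{GA}<1/2<\mathbb EY_{GS}$. By (a) and the continuity in Lemma 3, there is an $\eta\in(0,1/2)$ such that Theorem 1(c) applies to $I\times[\frac12-\eta,\frac12+\eta]$. So for large $N$ and every $\theta$ in this window, $L_G(\theta)$ is strictly monotone on $I$, in the same direction as $\Gamma^\star_G$.

We check that the optimal thresholds lie in the window. Log-concavity and $\gamma_{GA}(0)=1$ give $\gamma_{GA}(\frac{1-\eta}2)\ge(\Gamma_G^\star)^{1-\eta}$. If $|\theta-\frac12|\ge\eta$ and $2/\sqrt N\le\eta/2$, then (1) and symmetry give
$$L_G(\theta)\ge\tfrac34\min(\alpha,\beta)(\Gamma_G^\star)^{(1-\eta)N},\qquad L_G(\tfrac12)\le(\alpha+\beta)(\Gamma_G^\star)^N.$$
Since $\max_{G\in I}\Gamma_G^\star<1$, for large $N$ no such $\theta$ is optimal at any $G\in I$.

Now take two gains $G,G'\in I$ with $\Gamma^\star_{G'}<\Gamma^\star_G$, and let $\theta$ be optimal at $G$. Then
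$$L^\star_{G'}\le L_{G'}(\theta)<L_G(\theta)=L^\star_G.$$
This proves both cases of (b). ∎

## 7 Maximal Effect Theorem: Proof

The two parts use different mechanisms. In part (a) the noise is small, and the gain changes how many units must err together to cause a false alarm. In part (b) the signal is weak, and we use the following standard fact [9].

**Lemma 9.** *Let $f$ be a logistic activation function, and let $W$ have a density. Put $\mu(x)=\mathbb Ef(x+W)$, $\tau^2=\operatorname{Var}f(W)$ and $q=\mu'(0)/\tau$. With inputs $W\pm d/\sqrt N$, where $d>0$, the distribution functions of $\sqrt N(Z-\mu(0))/\tau$ converge uniformly to those of Gaussians with means $\pm dq$ and variance 1. If $\alpha=\beta$, then $L^\star/\alpha\to2\Phi(-dq)$, where $\Phi$ is the standard normal distribution function.*

**Proof:** The summands are bounded, their variance tends to $\tau^2$, and their means are $\mu(0)\pm d\mu'(0)/\sqrt N+o(1/\sqrt N)$. The Lindeberg theorem gives convergence in law. The convergence is uniform because the limit is continuous, so we may minimize over thresholds in the limit. ∎

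**Proof of Theorem 3:** (a) Write $f=f_G$ and $h=f_{G'}$. Since $(N,B)\ne(2,0)$, there is a $j\in\{1,\dots,N-1\}$ with $j/N\ne\Lambda(B)$. The functions $f$ and $h$ reach the level $j/N$ at different points, so at some $x_0$ they lie on opposite sides of it.

We may assume $f(x_0)<j/N<h(x_0)$. Otherwise, work with $1-f(-x)$, $1-h(-x)$ and $N-j$. A task for these reflected functions becomes one for $f$ and $h$, with the same optimal losses, on negating the inputs and exchanging the two states and their weights.

Choose thresholds with
$$f(x_0)<\theta_1<j/N<\theta_2<h(x_0).$$
Choose $c>0$ so large that $jf(c)\ge N\theta_1$ and $j+Nh(-c)<N\theta_2$. Then choose $a>\max(c,-x_0)$ and $T$ with
$$j(a+c)^2<T<(j+1)(a-c)^2.$$
Give the inputs means $-a$ and $x_0$ and variance $\sigma^2$, and put $\beta/\alpha=e^{T/(2\sigma^2)}$. Let $\sigma\to0$.

With activation $h$ and threshold $\theta_2$, the miss probability tends to zero. A false alarm requires at least $j+1$ inputs above $-c$, so its probability is at most $2^Ne^{-(j+1)(a-c)^2/(2\sigma^2)}$. Hence $L^\star_{G'}/\alpha\to0$.

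With activation $f$, the miss probability tends to 1 uniformly over $\theta\ge\theta_1$. For $\theta<\theta_1$, any $j$ inputs above $c$ cause a false alarm. So
$$F_G(\theta)\ge\Pr(X_A\ge c)^j=e^{-(j(a+c)^2+o(1))/(2\sigma^2)},$$
and $\beta F_G(\theta)/\alpha\to\infty$ uniformly over these thresholds. Hence $L_G^\star/\alpha\to1$. Since $\min(\alpha,\beta)=\alpha$, a small $\sigma$ gives the claim.

(b) Apply Lemma 9 with $W$ standard Gaussian. Integration by parts gives $\mu'(0)=\mathbb E[Wf(W)]$, so $q$ is the correlation of $W$ with $f(W)$. For fixed $G$, as $B\to-\infty$, we have $e^{-B}f_G(W)\to e^{GW}$ in $L^2$. Thus $q\to G/\sqrt{e^{G^2}-1}$. For fixed $B$, as the gain tends to infinity, $q\to\sqrt{2/\pi}$.

Choose $d$ with $2\Phi(-d\sqrt{2/\pi})<\epsilon$. Next choose $G$ with $2\Phi(-dG/\sqrt{e^{G^2}-1})>1-\epsilon$. Then take $-B$, $G'$ and $N$ sufficiently large, in that order. ∎

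The example of Section 4.3 also follows from Lemma 9. For Laplace noise, $B=-1$ and $G=1$, direct integration gives
$$\mu(0)=\tfrac12\big(1-e\log(1+e^{-1})+e^{-1}\log(1+e)\big)\approx0.3158,$$
$$\mu'(0)=\tfrac12\big(e\log(1+e^{-1})+e^{-1}\log(1+e)-1\big)\approx0.1673.$$
Because $\Lambda'=\Lambda-\Lambda^2$, we have $\tau^2=\mu(0)-\mu(0)^2-\mu'(0)\approx0.0487$. So $q\approx0.758$. As the gain tends to infinity, $\mu'(0)$ and $\tau$ both tend to $1/2$, so $q\to1$.

Error rates of 1% and 20% at gain 1 correspond to $2dq\approx2.326+0.842$, or $2d\approx4.18$. The limiting miss rate at high gain is then about $\Phi(2.326-4.18)\approx0.032$.

## 8 Critical Review

The numerical experiments of [11] led its authors to expect the ensemble effect to be small. Their reason was that by the time a network is large enough to show the effect, few errors remain to be removed. That reasoning holds the task fixed as the network grows. If the signal is weak enough that a large network still makes errors, Lemma 9 shows that the gain can remove a large share of them.

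Our own results have limits. Theorem 1(b) does not decide ties. Theorem 2 assumes zero bias and mirror symmetry, and its table omits the exponents $1<p<2$. It gives no numerical value for $N_0$, and it does not describe a finite network in the immediate neighborhood of $G_c$.

Theorem 3(a) uses a very unequal ratio of weights, and the proof of Theorem 3(b) uses a large negative bias. We have not determined whether the effect can be large with Gaussian noise, bias $-1$ and equal weights all at once. Finally, every result here assumes that the inputs to different units are independent.

## 9 Summary and Conclusion

The Ensemble Performance Theorem holds uniformly on compact sets of admissible thresholds, though not always on the whole set. With Gaussian inputs, logistic units of non-zero bias and freely chosen payoffs, two units already permit an effect as near to maximal as we please.

For unbiased logistic units on single-peaked mirror tasks, one critical gain separates the ensemble effect from the anti-ensemble effect in large networks. Under additive Laplace, logistic or Student noise, this gain is positive and finite. In these cases averaging alone makes performance first rise and then fall as the gain increases.
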